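\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\dto}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Scale a row, not a column: A short proof of the central limit theorem for Monte Carlo with least-squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo with least-squares (MCLS) fits a combination of fixed basis functions to $N$ random samples of an integrand and returns the integral of the fit. Its error, multiplied by $\sqrt N$, is asymptotically normal, and the variance is the squared distance from the integrand to the span of the basis. The standard proof solves for the fitted coefficients, shows that they converge, and then disposes of a remainder term. We give a proof that has none of these steps. By Cramer's rule the error is a ratio of two determinants. Once the factor $\sqrt N$ is placed in the first row of the numerator, both matrices converge to block triangular ones, and the limit can be read off. The argument requires only square integrability, and it also covers weighted sampling.
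\end{abstract}

\section{Introduction}
Our subject is the error incurred when an integral
\[
I:=\int_\Omega f\,d\mu
\]
is estimated from independent samples $\x_1,\ldots,\x_N$ of a probability measure $\mu$. The basic example is Lebesgue measure on $\Omega=[0,1]^d$. Given functions $\phi_0=1,\phi_1,\ldots,\phi_n$ with known integrals, \emph{Monte Carlo with least-squares} (MCLS) returns
\begin{equation}\label{eq:mcls}
\hat I_N:=\int_\Omega p\,d\mu,\quad\text{where $p$ minimizes }\sum_{i=1}^N\big(f(\x_i)-p(\x_i)\big)^2\text{ over }\operatorname{span}\{\phi_j\}_{j=0}^n .
\end{equation}
Plain Monte Carlo is the case $n=0$. The name MCLS and the reading of the method as a quadrature rule come from Nakatsukasa~\cite{nak}, whose main theorem~\cite[Thm.~3.1]{nak} says that $\sqrt N(\hat I_N-I)$ is asymptotically normal with variance $\min_{\mathbf c}\|f-\sum_jc_j\phi_j\|_2^2$. The theorem is not immediate, since $p$ is built from the very samples that are being averaged.

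In the simulation literature $\hat I_N$ is the regression estimator with control variates, and in that form the limit theorem is older; see Nelson~\cite{nelson} and Glynn and Szechtman~\cite[Thm.~1]{gs}. The simplest complete proof that we know is this classical one, summarized by Portier and Segers~\cite[\S2]{ps}. It has two stages: the fitted coefficients converge to the optimal ones, and therefore $\hat I_N$ is close to an ideal estimator that uses the optimal coefficients. The proof in~\cite{nak} passes to the limit in an inverse Gram matrix instead. This is quick for bounded basis functions, but it needs a further argument for general square-integrable ones.

The proof given here consists of one identity and one passage to the limit:
\begin{enumerate}
\item Write $\hat I_N-I$ as a ratio of determinants whose entries are sample averages.
\item Put $\sqrt N$ into the first row of the numerator, and let $N\to\infty$.
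\end{enumerate}
It inverts no matrix, proves nothing about the remaining coefficients of $p$, and has no remainder to estimate.

Step 1 is Cramer's rule, whose use in Monte Carlo integration goes back to Ermakov and Zolotukhin~\cite{ez}; see also Gautier, Bardenet and Valko~\cite{gbv}. They take $N=n+1$ dependent points, with density proportional to the Gram determinant, and compute the mean and variance exactly. Derezi\'nski, Warmuth and Hsu~\cite{dwh} show that the same reweighting makes least squares unbiased for larger $N$. Our contribution is step 2, which concerns independent points and which we have not seen elsewhere.

Section~\ref{sec:det} derives the identity and Section~\ref{sec:clt} proves the theorem. Section~\ref{sec:weight} treats weighted sampling, and Section~\ref{sec:compare} sets the proof beside the earlier ones.

{\em Notation.} The functions $f,\phi_0,\ldots,\phi_n$ are real and lie in $L_2(\mu)$, where the $\phi_j$ are linearly independent; $\|\cdot\|_2$ is the norm of that space. We write
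\[
\bphi=[\phi_1,\ldots,\phi_n]^T,\qquad \int u=\int_\Omega u\,d\mu,\qquad \av{u}=\frac1N\sum_{i=1}^Nu(\x_i),
\]
entrywise for vectors and matrices. When~\eqref{eq:mcls} has several minimizers, any measurable choice is allowed. Convergence in distribution is denoted by $\dto$.

From probability we use three textbook facts~\cite[Ch.~2]{vdv}. The \emph{law of large numbers}: $\av u\to\int u$ in probability if $u$ is integrable. The \emph{central limit theorem}: $\sqrt N\,\av{\mathbf u}\dto\mathcal N(\mathbf 0,\int\mathbf u\mathbf u^T)$ if the vector $\mathbf u$ is square integrable and $\int\mathbf u=\mathbf 0$; the covariance may be singular. \emph{Slutsky's theorem}: if $X_N\dto X$ and $Y_N\to y$ in probability, with $y$ constant, then $F(X_N,Y_N)\dto F(X,y)$ for measurable $F$ that is continuous at all points of the form $(x,y)$.

\section{The MCLS error as a ratio of determinants}\label{sec:det}
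The estimator depends on the basis only through its span, so we may subtract constants from $\phi_1,\ldots,\phi_n$ to make their integrals zero. Let $p^*$ be the orthogonal projection of $f$ onto the span, and put $g=f-p^*$. Then $\|g\|_2=\min_{\mathbf c}\|f-\sum_jc_j\phi_j\|_2$ and
\begin{equation}\label{eq:zero}
\int\bphi=\mathbf 0,\qquad \int g=0,\qquad \int g\bphi=\mathbf 0 .
\end{equation}

\begin{lemma}\label{lem:det}
For any sample points and any minimizer $p$ in~\eqref{eq:mcls},
\begin{equation}\label{eq:det}
D_N\,(\hat I_N-I)=\det\begin{bmatrix}\av g&\av{\bphi}^{\,T}\\[3pt] \av{g\bphi}&\av{\bphi\bphi^T}\end{bmatrix},
\qquad\text{where}\quad
D_N:=\det\begin{bmatrix}1&\av{\bphi}^{\,T}\\[3pt] \av{\bphi}&\av{\bphi\bphi^T}\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
The function $p-p^*$ lies in the span and has integral $\hat I_N-I$, so $p-p^*=(\hat I_N-I)+\bphi^T\mathbf a$ for some $\mathbf a\in\mathbb R^n$. The least-squares residual $f-p=g-(p-p^*)$ is orthogonal to $1$ and $\bphi$ on the sample, that is,
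\[
\begin{bmatrix}1&\av{\bphi}^{\,T}\\[3pt] \av{\bphi}&\av{\bphi\bphi^T}\end{bmatrix}
\begin{bmatrix}\hat I_N-I\\[3pt] \mathbf a\end{bmatrix}
=\begin{bmatrix}\av g\\[3pt] \av{g\bphi}\end{bmatrix}.
\]
Now~\eqref{eq:det} is Cramer's rule for the first unknown. In this division-free form the rule holds even if $D_N=0$, by linearity of the determinant in its first column.
\end{proof}

\section{Convergence of MCLS}\label{sec:clt}
To multiply a determinant by $\sqrt N$ we may scale whichever row or column suits us. On the right of~\eqref{eq:det} the first row is the one to choose, because its entries are averages of square-integrable functions with mean zero.

\begin{theorem}\label{thm:main}
Let $f\in L_2(\mu)$, and let $\phi_0=1,\phi_1,\ldots,\phi_n$ be fixed and linearly independent in $L_2(\mu)$. As $N\to\infty$, the estimator~\eqref{eq:mcls} satisfies
\[
\sqrt N(\hat I_N-I)\dto\mathcal N\Big(0,\ \min_{\mathbf c}\Big\|f-\sum_{j=0}^nc_j\phi_j\Big\|_2^2\Big).
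\]
\end{theorem}
\begin{proof}
By~\eqref{eq:zero} and the central limit theorem, $\sqrt N\,(\av g,\av\bphi)\dto(Z,\mathbf z)$, a Gaussian vector with $Z\sim\mathcal N(0,\|g\|_2^2)$. A product of two $L_2$ functions is integrable, so the law of large numbers gives
\[
\av{g\bphi}\to\mathbf 0,\qquad \av{\bphi\bphi^T}\to\G:=\int\bphi\bphi^T,\qquad D_N\to\det\G
\]
in probability, and $\det\G>0$ by linear independence. On the event $D_N\ne0$, whose probability therefore tends to $1$, we may divide~\eqref{eq:det} by $D_N$. Slutsky's theorem then gives
\[
\sqrt N(\hat I_N-I)
=\frac1{D_N}\det\begin{bmatrix}\sqrt N\,\av g&\sqrt N\,\av{\bphi}^{\,T}\\[3pt] \av{g\bphi}&\av{\bphi\bphi^T}\end{bmatrix}
\ \dto\ \frac1{\det\G}\det\begin{bmatrix}Z&\mathbf z^T\\[3pt] \mathbf 0&\G\end{bmatrix}=Z.\qedhere
\]
\end{proof}

With Lebesgue measure on $[0,1]^d$ this is~\cite[Thm.~3.1]{nak}. The case $g=0$ is included, and so are bases, such as piecewise constants, for which the least-squares problem is rank deficient with positive probability at every $N$.

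The last determinant also shows why reusing the samples for the fit is asymptotically free. The fluctuations $\mathbf z$ of the basis functions survive in the limit, but they lie opposite a zero block. That block is the statement $\int g\bphi=\mathbf 0$, which holds because $p^*$ is the best approximation to $f$.

\section{MCLS with weighted sampling}\label{sec:weight}
Let $w>0$ be a bounded measurable function with $\int 1/w=1$. In weighted MCLS the points are drawn independently from $d\mu/w$, the fit $p$ minimizes $\sum_iw(\x_i)(f(\x_i)-p(\x_i))^2$, and again $\hat I_N=\int p$. The weight of Cohen and Migliorati~\cite{cm}, used in~\cite[\S5.1]{nak}, is $w=(n+1)/\sum_{j=0}^n\phi_j^2$ for an orthonormal basis. It is bounded by $n+1$ because $\phi_0=1$.

\begin{theorem}\label{thm:weight}
Let $f$ and the $\phi_j$ be as in Theorem~\ref{thm:main}, and let $g$ be as in Section~\ref{sec:det}. Then weighted MCLS satisfies $\sqrt N(\hat I_N-I)\dto\mathcal N(0,\|\sqrt w\,g\|_2^2)$.
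\end{theorem}
\begin{proof}
Redefine $\av u=\frac1N\sum_iw(\x_i)u(\x_i)$. Lemma~\ref{lem:det} and its proof hold with the corner entry $1$ replaced by $\av 1$. For integrable $u$, each term $w(\x_i)u(\x_i)$ has mean $\int u$, so all the averages have the same limits as before, and $\av 1\to1$. For $u\in L_2(\mu)$ the terms have second moment $\int wu^2<\infty$, so the central limit theorem still applies to $(\av g,\av\bphi)$, now with $Z\sim\mathcal N(0,\int wg^2)$. The final display in the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

The variance $\|\sqrt w\,g\|_2^2$ is the one reached in the proof of~\cite[Thm.~5.1]{nak}. The statement of that theorem, repeated in~\cite[Prop.~3.1]{fgns}, has $\min_{\mathbf c}\|\sqrt w(f-\sum_jc_j\phi_j)\|_2^2$ in its place, and this can be strictly smaller. For example, on $[0,1]$ put $t=2x-1$ and take $n=1$, $\phi_1=\sqrt3\,t$ and $f=g=t^2-\frac13$. Then $w=2/(1+3t^2)$ and
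\[
\int wg=\int(w-1)g=-3\int\frac{g^2}{1+3t^2}<0,
\]
so adding a small positive constant to $g$ lowers $\|\sqrt w\,g\|_2$. Those statements should thus be read with the variance in Theorem~\ref{thm:weight}. The unweighted theorem is not affected.

\section{Relations to earlier proofs}\label{sec:compare}
We return to unweighted sampling. Both earlier arguments can be located in~\eqref{eq:det}.

\subsection{The inverse Gram matrix}
The proof in~\cite{nak} orthonormalizes the basis and writes $\sqrt N(\hat I_N-I)$ as the first entry of the inverse sample Gram matrix applied to $\sqrt N\,(\av g,\av{g\bphi})$. It then replaces the inverse by its limit, the identity. In terms of~\eqref{eq:det}, the factor $\sqrt N$ has gone into the first \emph{column}.

The replacement is justified when this column is bounded in probability. The central limit theorem guarantees that if each $g\phi_j$ is square integrable, as it is for the polynomial bases of~\cite{nak}. The hypotheses of Theorem~\ref{thm:main} do not imply this condition: for $f=x^{-2/5}$ and $\phi_1=x^{-1/3}-\frac32$ on $[0,1]$, we have $g\phi_1\sim x^{-11/15}$ as $x\to0$, so $g\phi_1\notin L_2$. When the row is scaled, the products $g\phi_j$ are subject only to the law of large numbers, and the issue does not arise.

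\subsection{Control variates}
The classical proof, \cite[Thm.~1]{gs} together with~\cite[\S\S2.1--2.2]{ps}, is valid under the hypotheses of Theorem~\ref{thm:main}. Starting from the same centering, projection and normal equations, it runs as follows.
\begin{enumerate}
\item Eliminate the constant term to get $\hat I_N=\av f-\hat\bbeta^T\av\bphi$, where
\[
\hat\bbeta=\big(\av{\bphi\bphi^T}-\av\bphi\,\av\bphi^{\,T}\big)^{-1}\big(\av{f\bphi}-\av f\,\av\bphi\big)
\]
whenever the inverse exists.
\item Identify the corresponding coefficients of $p^*$ as $\bbeta=\G^{-1}\int f\bphi$. Deduce $\hat\bbeta\to\bbeta$ from the law of large numbers and the continuity of matrix inversion.
\item Split $\sqrt N(\hat I_N-I)=\sqrt N\,\av g-(\hat\bbeta-\bbeta)^T\sqrt N\,\av\bphi$. Show that the last term tends to zero, using step 2 and the boundedness in probability of $\sqrt N\,\av\bphi$.
\item Apply the central limit theorem to $\sqrt N\,\av g$ and conclude by Slutsky's theorem.
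\end{enumerate}
The splitting in step 3 is what results from expanding the numerator in~\eqref{eq:det} along its first row and regrouping the terms. Leaving the determinant unexpanded makes steps 1--3 unnecessary, because a determinant is already a continuous function of its entries. The cost is Cramer's rule and the vector form of the central limit theorem, where the classical proof can manage with the scalar form and Chebyshev's inequality. Table~\ref{tab:compare} lists the intermediate results that each argument relies on.

\begin{table}[htbp]
\centering
\caption{Three proofs of the limit theorem. Each also uses the normal equations, the law of large numbers, the central limit theorem and Slutsky's theorem.}
\label{tab:compare}
\medskip
\begin{tabular}{l|c|c|c}
 & Inverse Gram & Control variates & Section~\ref{sec:clt}\\\hline
Limit of a matrix inverse & yes & yes & no\\
Convergence of the coefficients & no & yes & no\\
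Negligible remainder term & implicit & yes & no\\
Further argument if $g\phi_j\notin L_2$ & yes & no & no
\end{tabular}
\end{table}

\section{Discussion}
Lemma~\ref{lem:det} is deterministic. Randomness enters only through the convergence of the sample averages and of the scaled first row, so the proof applies to any way of choosing points for which these two limits are known. The determinants serve the analysis alone, and $p$ should still be computed by a stable least-squares solver.

The argument does depend on $n$ being fixed, since entrywise convergence does not control determinants of growing size. For $n\to\infty$, Portier and Segers~\cite{ps} prove a central limit theorem under leverage and Lindeberg conditions. We do not know whether~\eqref{eq:det} can shorten that analysis as well.

\end{document}
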